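# Triggered Packet Streams: An Elementary Proof of the Non-Renewal Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathrm{M^T/G/1}$ queue, every customer of a Poisson stream is followed by one secondary customer after an independent delay. Rahnamania, Mandjes, and Ashtiani used double transforms to show that the stationary aggregate arrival process is not a renewal process. We give a short probabilistic proof. If the stream starts with no secondary customer pending, its first two interarrival times have different distributions. A long interval without arrivals reproduces such a start up to a vanishing error, whereas it has no effect on the subsequent interarrival times of a renewal process. The proof covers every delay distribution on $[0,\infty)$, including deterministic delays and delays with infinite mean. For exponential delays, we also give an elementary proof of the same authors' matrix-analytic solution of the stable, truncated queue.

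## I. Introduction

Many devices send their data in two stages. A sensor raises an alarm and later uploads its measurements, or a transmitter repeats a packet without waiting for feedback. A link shared by many such devices receives packets in pairs, and the two members of a pair may be separated by any number of other packets.

Rahnamania, Mandjes, and Ashtiani [1] model this traffic by the $\mathrm{M^T/G/1}$ queue. Their structural result [1, Lemma 1] is that the primary and secondary streams are both Poisson, but their superposition is not a renewal process. This is why the queue needs an analysis of its own, and their subsequent work on stochastic bounds [2] quotes it for that reason. The main purpose of this paper is to prove it simply.

### A. Earlier Work and Analysis Challenges

Dependence between the two streams does not settle the question, since two dependent Poisson processes can have a Poisson superposition [3].

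The proof in [1, App. A], which is the only one known to us, computes the transform of the number of arrivals in $(0,t]$ and transforms it again in $t$. The result is expanded to third order and matched against the corresponding formula for a stationary renewal process. This gives a nonlinear differential equation, which excludes all delay distributions except one exponential distribution. A separate argument about non-rational transforms excludes that one. The calculation uses the residual life of the delay, and hence a finite mean delay.

The aggregate stream is a Poisson cluster process of Gauss–Poisson type [4], [5]. Cluster processes started empty, and their relation to the equilibrium version, were studied by Lewis [6]. Oakes [7] studied interval distributions of Poisson cluster processes, and Haberland [8] considered the related question of which stationary renewal processes are infinitely divisible. We use no result from these papers.

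### B. Contributions

- *Non-renewal property:* We prove [1, Lemma 1] for every delay distribution on $[0,\infty)$ by looking at the first three arrivals. The proof needs only the basic properties of a Poisson process, and it has no exceptional case.

- *Matrix-analytic solution:* For exponential delays, [1] solves a truncated version of the stable queue. That derivation invokes the root-counting theorem of [9], supposes that the roots are distinct, and states that the resulting linear system has full rank. We prove the required facts about the roots and the rank directly.

### C. Organization

Section II describes the model and states the main theorem, and Section III contains its complete proof. Section IV, which is independent of that proof, treats the matrix-analytic solution. Section V concludes.

## II. System Model

Primary customers ($\mathrm{C_P}$) arrive at the epochs $T_i$ of a Poisson process with rate $\lambda>0$. The customer arriving at $T_i$ triggers a secondary customer ($\mathrm{C_S}$), who arrives at $T_i+Y_i$. The triggering delays $Y_i$ are independent of the primary epochs and are i.i.d. copies of a random variable $Y$ with values in $[0,\infty)$ and distribution $F_Y$. As in [1, App. A], we work in the stationary regime, so the primary stream runs on the whole real line.

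We use one standard fact, the marking theorem [10, Ch. 5]: the *pairs* $(T_i,Y_i)$ form a Poisson process on $\mathbb R\times[0,\infty)$ with mean measure

$$\lambda\,\mathrm du\,F_Y(\mathrm dy). \tag{1}$$

That is, the number of pairs in a region is Poisson with mean given by (1), and the pairs in disjoint regions are independent.

Let $0<A_1\le A_2\le\cdots$ be the arrival epochs of both classes after time $0$, listed with multiplicity. Let $G_k:=A_{k+1}-A_k$ be the interarrival times.

**Definition 1** (*Renewal process*). The arrivals form a renewal process if $G_1,G_2,\dots$ are i.i.d. and independent of $A_1$.

The distribution of $A_1$ is unrestricted, so this includes ordinary, delayed, and stationary renewal processes.

**Theorem 1.** *For every triggering-delay distribution on $[0,\infty)$, the following hold in the stationary regime:*

*(i) The $\mathrm{C_P}$ arrivals form a Poisson process with rate $\lambda$.*

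*(ii) The $\mathrm{C_S}$ arrivals form a Poisson process with rate $\lambda$.*

*(iii) The arrivals of the two classes together do not form a renewal process.*

## III. Proof of the Non-Renewal Property

### A. Starting Empty

The *empty-start stream* is obtained by keeping only the pairs with $T_i>0$. Write $G_1^\circ$ and $G_2^\circ$ for its first two interarrival times.

**Lemma 2.** *There is a $t>0$ such that $\mathbb P(G_1^\circ>t)<\mathbb P(G_2^\circ>t)$.*

*Proof.* The first arrival is a $\mathrm{C_P}$. Let $Y$ be its delay and $Z$ the time from it to the next $\mathrm{C_P}$, so that $Z\sim\mathrm{Exp}(\lambda)$ is independent of $Y$. Then $G_1^\circ=\min(Y,Z)$, and $G_2^\circ=Z-Y$ whenever $Z>Y$. Hence

$$
\begin{aligned}
\mathbb P(G_1^\circ>t)&=e^{-\lambda t}\,\mathbb P(Y>t),\\
\mathbb P(G_2^\circ>t)&\ge \mathbb P(Z>Y+t)=e^{-\lambda t}\,\mathbb E[e^{-\lambda Y}].
\end{aligned}
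$$

As $t\to\infty$, $\mathbb P(Y>t)$ tends to $0$, while $\mathbb E[e^{-\lambda Y}]$ is a positive constant. ∎

### B. Conditioning on a Long Silence

After a long interval without arrivals, the stationary stream behaves almost as if it had started empty.

**Lemma 3.** *For all $b,t>0$ and $k\in\{1,2\}$,*

$$\big|\mathbb P(G_k>t\mid A_1>b)-\mathbb P(G_k^\circ>t)\big|\le 3\,\mathbb P(Y>b).$$

*Proof.* The pairs $(u,y)$ that produce an arrival after time $0$ fall into three disjoint regions, and hence into three independent groups:

- *early* pairs, which have an arrival in $(0,b]$;
- *pending* pairs, which have $u\le 0$ and $u+y>b$;
- *new* pairs, which have $u>b$.

The event $\{A_1>b\}$ says that there are no early pairs. It has positive probability, since their mean number is at most $2\lambda b$. Condition on this event, which leaves the joint law of the other two groups unchanged.

Seen from time $b$, the new pairs form a copy of the empty-start stream. Let $b+\tau$ be the epoch of its third $\mathrm{C_P}$, so that $\mathbb E[\tau]=3/\lambda$.

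Every pending pair has $y>b$. By (1), the mean number of pending pairs with $u+y\in(b,b+x]$ is therefore at most $\lambda x\,\mathbb P(Y>b)$. Since $\tau$ is independent of these pairs, the probability that any of them has an arrival in $(b,b+\tau]$ is at most

$$\lambda\,\mathbb E[\tau]\,\mathbb P(Y>b)=3\,\mathbb P(Y>b).$$

Outside this event, $A_1,A_2,A_3$ are the first three arrivals of the new pairs, so $G_1$ and $G_2$ equal the first two interarrival times of the copy. ∎

### C. Proof of Theorem 1

Part (i) holds by definition. For (ii), the $\mathrm{C_S}$ arrivals in a Borel set $I$ correspond to the pairs in the region $\{(u,y):u+y\in I\}$. Under (1), this region has measure $\lambda\int|I-y|\,F_Y(\mathrm dy)=\lambda|I|$, where $|\cdot|$ is Lebesgue measure. Disjoint sets give disjoint regions, which proves (ii).

For (iii), suppose that the arrivals form a renewal process. Then, for all $b,t>0$,

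$$\mathbb P(G_1>t\mid A_1>b)=\mathbb P(G_2>t\mid A_1>b).$$

Letting $b\to\infty$ and applying Lemma 3 gives $\mathbb P(G_1^\circ>t)=\mathbb P(G_2^\circ>t)$ for all $t>0$. This contradicts Lemma 2. ∎

*Remark 1.* Lemma 2 alone shows that the empty-start stream is not a renewal process either. Thus (iii) holds under both natural initial conditions.

*Remark 2.* The distribution that needs separate treatment in [1] is $Y\sim\mathrm{Exp}(4\lambda)$. It plays no special role here: the proof of Lemma 2 gives $\mathbb P(G_1^\circ>t)=e^{-5\lambda t}$ and $\mathbb P(G_2^\circ>t)\ge\frac45e^{-\lambda t}$.

## IV. Matrix-Analytic Solution

### A. Finite-State Formulation

Now let $Y\sim\mathrm{Exp}(\gamma)$, and let a single server handle the customers in order of arrival. Service times are mutually independent and independent of the arrivals. For the two classes they are distributed as $X_{\mathrm P}$ and $X_{\mathrm S}$, with Laplace–Stieltjes transforms $\widetilde B_{\mathrm P}$ and $\widetilde B_{\mathrm S}$. We assume

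$$0<\rho:=\lambda\big(\mathbb E[X_{\mathrm P}]+\mathbb E[X_{\mathrm S}]\big)<1.$$

We follow the formulation of [1]. Fix a truncation level $m\ge1$. A $\mathrm{C_P}$ who arrives while $m$ secondary customers are pending joins the queue but triggers nobody. The number $N$ of pending secondary customers is then a birth–death process with stationary probabilities $\pi_n\propto(\lambda/\gamma)^n/n!$ for $0\le n\le m$.

The input is stationary and ergodic with load at most $\rho<1$, so a stationary workload $V$ exists by Loynes's theorem [11]. In steady state, define column vectors $\boldsymbol\Phi(s)$ and $\boldsymbol p$ with entries

$$\phi_n(s):=\mathbb E\big[e^{-sV}\mathbf 1_{\{N=n\}}\big],\qquad p_n:=\mathbb P(N=n,\,V=0).$$

Let $\boldsymbol M(s)$ be the tridiagonal matrix, indexed by $0,\dots,m$, with entries

$$
\begin{gathered}
M_{n,n}(s)=s-\lambda-n\gamma+\lambda\widetilde B_{\mathrm P}(s)\mathbf 1_{\{n=m\}},\\
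M_{n+1,n}(s)=\lambda\widetilde B_{\mathrm P}(s),\qquad M_{n-1,n}(s)=n\gamma\widetilde B_{\mathrm S}(s).
\end{gathered}
$$

### B. Idle Probabilities and Waiting Times

**Theorem 4.** *For the truncated queue with exponential delays and $0<\rho<1$, the following hold:*

*(i) $\boldsymbol M(s)\boldsymbol\Phi(s)=s\boldsymbol p$ for $\operatorname{Re}s\ge0$.*

*(ii) The function $\det\boldsymbol M(s)$ vanishes at exactly $m$ distinct points $s_1,\dots,s_m$ of the half-plane $\operatorname{Re}s>0$. These points are real, and the left null space of each $\boldsymbol M(s_k)$ is spanned by one vector $\boldsymbol h_k^{\mathrm T}$.*

*(iii) The vector $\boldsymbol p$ is the unique solution of the equations $\boldsymbol h_k^{\mathrm T}\boldsymbol p=0$, $1\le k\le m$, together with*

$$\mathbf 1^{\mathrm T}\boldsymbol p=1-\lambda\,\mathbb E[X_{\mathrm P}]-\lambda(1-\pi_m)\,\mathbb E[X_{\mathrm S}]. \tag{2}$$

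*(iv) The waiting-time transforms of $\mathrm{C_P}$ and $\mathrm{C_S}$ customers are $\sum_n\phi_n(s)$ and $\sum_n n\phi_n(s)/\mathbb E[N]$, respectively.*

*Proof.* See Appendix A. ∎

Thus $\boldsymbol\Phi(s)=s\boldsymbol M(s)^{-1}\boldsymbol p$ is determined for $\operatorname{Re}s>0$ away from the $s_k$, and at the $s_k$ by continuity. The adjugate of $\boldsymbol M(s_k)$ has rank one, with rows proportional to $\boldsymbol h_k^{\mathrm T}$, so the homogeneous equations in (iii) are the boundary conditions of [1]. Multiplying each transform in (iv) by the service-time transform of its class gives the system-time transform.

Two ideas in the proof have precedents in the theory of Markov additive processes. Reversibility of the background chain is known to give real roots [12]. Our maximum principle is an elementary substitute for the first-passage interpretation of the null vectors in [13].

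## V. Conclusion

For any delay distribution on $[0,\infty)$, the failure of the renewal property can be seen in the first three arrivals after a long silence. With high probability, the first of them is a primary customer whose secondary customer is still to come. The second may complete that pair, and it is therefore more likely than the first to be followed by a very long gap. A renewal process cannot make this distinction.

For exponential delays and $0<\rho<1$, we also justified the solution of the truncated queue without a root-counting theorem. We have not studied the truncation error, which [1] examines numerically.

## Appendix A: Proof of Theorem 4

*Balance equations.* Write $n^+:=\min(n+1,m)$. The state $(n,x)$ of $(N,V)$ jumps to $(n^+,x+X_{\mathrm P})$ at rate $\lambda$ and to $(n-1,x+X_{\mathrm S})$ at rate $n\gamma$. Between jumps, a positive workload decreases at unit speed.

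The bounded stationary process $e^{-sV(t)}\mathbf 1_{\{N(t)=n\}}$ has mean rate of change zero. Adding the contributions of the drift and the jumps, with $\phi_{-1}=\phi_{m+1}=0$, gives

$$
\begin{aligned}
0={}&s(\phi_n-p_n)-(\lambda+n\gamma)\phi_n\\
&+\lambda\widetilde B_{\mathrm P}(s)\big(\phi_{n-1}+\mathbf 1_{\{n=m\}}\phi_m\big)+(n+1)\gamma\widetilde B_{\mathrm S}(s)\,\phi_{n+1}.
\end{aligned}
$$

This is (i). A customer waits for the workload found on arrival, so weighting $e^{-sV}$ by the arrival rate, $\lambda$ or $\gamma N$, and normalizing gives (iv), as in [1].

Column $n$ of $\boldsymbol M(s)$ sums to $s-\lambda(1-\widetilde B_{\mathrm P}(s))-n\gamma(1-\widetilde B_{\mathrm S}(s))$. Add the equations in (i), divide by $s$, and let $s\downarrow0$. Since $\gamma\,\mathbb E[N]=\lambda(1-\pi_m)$, we obtain (2). In particular, $\mathbf 1^{\mathrm T}\boldsymbol p\ge1-\rho>0$.

*Existence of $m$ roots.* For real $s\ge0$, the entries of $\boldsymbol M(s)$ adjacent to the diagonal are positive. The matrix is therefore diagonally similar to a real symmetric matrix, and each eigenvector is determined by its first coordinate. Hence the eigenvalues are real and simple. Denote them by $\kappa_0(s)>\dots>\kappa_m(s)$; they are continuous in $s$.

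Since $\boldsymbol M(0)^{\mathrm T}$ is a generator, $\kappa_0(0)=0$, and so $\kappa_k(0)<0$ for $k\ge1$. Since $\boldsymbol M(s)-s\boldsymbol I$ is bounded, $\kappa_k(s)\to\infty$ as $s\to\infty$. Thus each $\kappa_k$ with $k\ge1$ has a zero $s_k>0$. Because the eigenvalues are simple, the $s_k$ are distinct and the corresponding null spaces are one-dimensional.

*Independence of null vectors.* Let $z_1,\dots,z_r$ be any distinct zeros of $\det\boldsymbol M$ with positive real part, and let $\boldsymbol g_j\ne\boldsymbol 0$ satisfy $\boldsymbol g_j^{\mathrm T}\boldsymbol M(z_j)=\boldsymbol 0^{\mathrm T}$. Suppose that $\sum_jc_j\boldsymbol g_j=\boldsymbol 0$ with the $c_j$ not all zero, and set

$$f(n,x):=\sum_j c_j\,g_j(n)\,e^{-z_jx},\qquad x\ge0.$$

Then $f$ vanishes at $x=0$ and as $x\to\infty$. It is not identically zero, because distinct exponentials are linearly independent. Column $n$ of the null-vector equations gives

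$$
\begin{aligned}
\partial_xf(n,x)={}&\lambda\,\mathbb E\big[f(n^+,x+X_{\mathrm P})-f(n,x)\big]\\
&+n\gamma\,\mathbb E\big[f(n-1,x+X_{\mathrm S})-f(n,x)\big],
\end{aligned}\tag{3}
$$

where the second term is absent for $n=0$.

Replacing $f$ by one of $\pm\operatorname{Re}f$ and $\pm\operatorname{Im}f$, we may assume that it is real and has a positive maximum. Among its maximizers, take those with the largest $x$, and among these the one with the largest $n$. There $x>0$, so the left side of (3) is zero. Both terms on the right are nonpositive. If $n<m$, the first is negative by the choice of the maximizer. If $n=m$, at least one is negative, because $\rho>0$ means that $X_{\mathrm P}$ or $X_{\mathrm S}$ is positive with positive probability. This contradiction shows that the $\boldsymbol g_j$ are linearly independent.

*Completion of the proof.* Multiplying (i) at $s=z_j$ by $\boldsymbol g_j^{\mathrm T}$ gives $\boldsymbol g_j^{\mathrm T}\boldsymbol p=0$. The $\boldsymbol g_j$ therefore lie in the $m$-dimensional space $\{\boldsymbol g\in\mathbb C^{m+1}:\boldsymbol g^{\mathrm T}\boldsymbol p=0\}$. Hence $r\le m$, which proves (ii).

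The vectors $\boldsymbol h_1,\dots,\boldsymbol h_m$ form a basis of this space, and $\mathbf 1$ lies outside it because $\mathbf 1^{\mathrm T}\boldsymbol p>0$. The system in (iii) is thus nonsingular, and $\boldsymbol p$ satisfies it. ∎
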